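\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\divg}{\operatorname{div}}
\newcommand{\TT}{\mathsf{T}_\alpha}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\PP}{\mathcal{P}_\alpha}
\newcommand{\nice}{\mathcal{B}}
\newcommand{\fish}{\mathscr{I}_\alpha}
\newcommand{\EVI}{\mathrm{EVI}}

\begin{document}

\title[Metric gradient flow of R\'enyi divergence]{The Fokker--Planck equation as a metric gradient flow of R\'enyi divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

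\begin{abstract}
The Fokker--Planck equation is formally a gradient flow of the R\'enyi divergence of every order $\alpha$. We show that the transport distance attached to this structure by Cao, Lu and Lu vanishes for every $\alpha\ne1$. For $1<\alpha\le2$ and a $K$-convex potential, we construct a different geodesic distance. In this distance the R\'enyi divergence is $K(2-\alpha)/\alpha$-convex, the Fokker--Planck equation is its gradient flow, and the Jordan--Kinderlehrer--Otto scheme converges. Already for a quadratic potential, no distance gives a better modulus, and none gives a convex gradient flow when $\alpha\notin[1,2]$.
\end{abstract}

\maketitle

\section{Introduction and main results}

Let $V$ be a smooth function on $\RR^d$ such that $p_\infty=e^{-V}$ is a probability density. This paper is about the geometry of the Fokker--Planck equation
\begin{equation}\label{eq:fp}
\partial_tp_t=\divg(p_t\nabla V)+\Delta p_t .
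\end{equation}
Throughout, $V$ satisfies the Bakry--\'Emery condition
\begin{equation}\label{eq:BE}
D^2V\ge K\,\mathbf I_d,\qquad K>0 .
\end{equation}

For the relative entropy, this geometry is well understood. Equation \eqref{eq:fp} is the limit of minimizing movements of the entropy in the Wasserstein distance $W_2$ \cite{JKO}. The entropy is $K$-convex along $W_2$-geodesics \cite{McCann}. The Talagrand and HWI inequalities come out of the resulting Riemannian picture \cite{Otto,OV}. The modern formulation of these facts is an evolution variational inequality \cite{AGS,DS}.

\begin{definition}
Let $E$ be a lower semicontinuous function on a metric space $(X,\dd)$, and let $\lambda\in\RR$. A semigroup $(S_t)$ on $X$ with continuous trajectories is an \emph{$\EVI_\lambda$ gradient flow} of $E$ if, for all $x,y\in X$ and $t\ge0$,
\[
\frac12\frac{\mathrm d^+}{\mathrm dt}\dd(S_tx,y)^2+\frac\lambda2\dd(S_tx,y)^2\le E(y)-E(S_tx).
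\]
Here $\mathrm d^+/\mathrm dt$ is the upper right derivative.
\end{definition}

Such a flow is uniquely determined by $E$ and $\dd$. For the relative entropy and $W_2$, equation \eqref{eq:fp} is an $\EVI_K$ gradient flow.

\subsection*{Motivation and main results}
Write $\pi=p_\infty\ud x$, and identify a probability density $p$ with its ratio $h=p/p_\infty$. For $\alpha\ne1$, the R\'enyi divergence from equilibrium is
\[
D_\alpha(p)=\frac{\ln Z(h)}{\alpha-1},\qquad Z(h)=\int h^\alpha\ud\pi ,
\]
and $D_1$ is the relative entropy. Let $\PP$ be the set of densities with $D_\alpha(p)<\infty$.

Cao, Lu and Lu \cite{CLL} proved that $D_\alpha$ decays exponentially along \eqref{eq:fp}; see also \cite{VW}, where such estimates are used for sampling. They further observed that \eqref{eq:fp} is formally the gradient flow of $D_\alpha$ for the metric tensor
\begin{equation}\label{eq:g}
g_{\alpha,p}(\nu,\nu)=\frac{\alpha}{Z(h)}\int|\nabla\Psi|^2h^\alpha\ud\pi,\qquad \nu+\divg(p\nabla\Psi)=0 .
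\end{equation}
They defined $(\alpha,r)$-Wasserstein distances from this tensor and left their study open. For $r\ge1$ these do not depend on $r$: they equal the infimum $W_\alpha(p,q)$ of the $g_\alpha$-lengths of curves of smooth densities from $p$ to $q$.

One would like to know whether the theory of the relative entropy extends to $D_\alpha$. Our first result is that it cannot be built on $W_\alpha$.

\begin{theorem}\label{thm:zero}
Let $\alpha\in(0,\infty)\setminus\{1\}$. If $p,q$ are smooth, and $p/p_\infty$ and $q/p_\infty$ are bounded above and away from zero, then $W_\alpha(p,q)=0$.
\end{theorem}

For $\alpha>1$ the collapse comes from the factor $1/Z$ in \eqref{eq:g}. A narrow spike makes $Z$ large at almost no cost, after which the rest of the mass moves for free. We remove this effect by applying the factor $1/Z$ only in the direction of the flow. The resulting distance $\TT$ is given in Definition~\ref{def:T}. Our main theorem is that it supports the whole theory.

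\begin{theorem}\label{thm:main}
Let $1<\alpha\le2$, and set
\[
\lambda=\frac{2-\alpha}{\alpha}\,K .
\]
Then $\TT$ is a finite distance on $\PP$ with the following properties.
\begin{enumerate}[\rm(i)]
\item The sublevel sets of $D_\alpha$ are compact, and on each of them $\TT$ metrizes weak convergence.
\item Equation \eqref{eq:fp} is the $\EVI_\lambda$ gradient flow of $D_\alpha$ in $(\PP,\TT)$. Any two solutions satisfy $\TT(p_t,q_t)\le e^{-\lambda t}\,\TT(p_0,q_0)$.
\item Any two points of $\PP$ are joined by a geodesic. Along every constant speed geodesic $(\gamma_s)_{0\le s\le 1}$,
\[
D_\alpha(\gamma_s)\le(1-s)D_\alpha(\gamma_0)+sD_\alpha(\gamma_1)-\frac\lambda2s(1-s)\,\TT(\gamma_0,\gamma_1)^2 .
\]
\item For $p^0=p_0\in\PP$ and $\tau>0$, the minimizers in the scheme
\[
p^{k+1}\in\operatorname*{arg\,min}_{p\in\PP}\Bigl\{D_\alpha(p)+\frac{1}{2\tau}\TT(p,p^k)^2\Bigr\}
\]
exist. For any choice of them and all $n\ge1$,
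\[
\TT(p^n,p_{n\tau})^2\le2(3+\ln n)\,\tau\,D_\alpha(p_0).
\]
\end{enumerate}
\end{theorem}

The proof shows that $t\mapsto D_\alpha(p_t)$ is convex. We may therefore define
\[
\fish(p_0)=\lim_{t\downarrow0}\frac{D_\alpha(p_0)-D_\alpha(p_t)}{t}\in[0,\infty].
\]
For regular $p_0$ this is the relative $\alpha$-Fisher information of \cite{CLL}.

\begin{coro}\label{cor}
In the setting of Theorem~\ref{thm:main}, for $p,q,p_0\in\PP$ with $p\neq q$, and $t>0$,
\begin{gather*}
D_\alpha(p)-D_\alpha(q)\le\TT(p,q)\sqrt{\fish(p)}-\frac\lambda2\TT(p,q)^2,\qquad
\frac\lambda2\TT(p,p_\infty)^2\le D_\alpha(p),\\
D_\alpha(p_t)\le\frac{\TT(p_0,p_\infty)^2}{2t},\qquad \fish(p_t)\le e^{-2\lambda t}\fish(p_0).
\end{gather*}
\end{coro}

The range of orders and the modulus in Theorem~\ref{thm:main} are both optimal, and this is so among all distances.

\begin{theorem}\label{thm:sharp}
Let $V(x)=k|x|^2/2+\mathrm{const}$ with $k>0$, and let $\alpha\in(0,\infty)$. Suppose that \eqref{eq:fp} is an $\EVI_\Lambda$ gradient flow of $D_\alpha$ for some distance on $\PP$. Then
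\[
\Lambda\le\frac{2-\alpha}{\alpha}\,k\quad\text{if }\alpha\ge1,\qquad\qquad\Lambda\le-k\quad\text{if }\alpha<1 .
\]
\end{theorem}

\begin{remark}
Together with the classical case $\alpha=1$, these results show that \eqref{eq:fp} is an $\EVI_0$ gradient flow of $D_\alpha$ for every potential satisfying \eqref{eq:BE} if and only if $1\le\alpha\le2$. Since $k\ge K$ can be arbitrarily large, outside this range there is not even a negative modulus that depends only on $K$ and $\alpha$. We do not address weaker notions of gradient flow for those orders.
\end{remark}

The proof of Theorem~\ref{thm:main} rests on two computations. The first splits the dissipation of a transport action into two Bochner terms (Lemma~\ref{lem:diss}). One of them produces the modulus $\lambda$, and the other produces an extra negative term. The second computation shows that this extra term exactly compensates for the growth of $1/Z$ along the flow (Lemma~\ref{lem:contr}).

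\subsection*{Contribution}
The closest earlier work is that of Dolbeault, Nazaret and Savar\'e \cite{DNS1,DNS2}. They introduced the action $A$ in \eqref{eq:ABF} below. For $1\le\alpha\le2$, they proved that the Tsallis divergence $(Z-1)/(\alpha-1)$ is $K$-convex for the corresponding distance, with \eqref{eq:fp} as its gradient flow. These conclusions do not survive taking the logarithm. The logarithm matters in high dimension, because on product measures $D_\alpha$ grows linearly in $d$ while $Z$ grows exponentially. Wasserstein gradient flows of R\'enyi \emph{entropies}, as in \cite{CT}, are nonlinear diffusions and concern a different question.

Recently Wu and Yu \cite{WY} proved concavity in time of the R\'enyi entropy of order $\alpha\in[1,2]$ along heat flows, including those of Witten Laplacians under a curvature condition. That is a statement about a single trajectory, and we claim no novelty for convexity in time. What is new here is the distance $\TT$, convexity in all directions, and the three theorems above.

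Several ideas are borrowed. Rescaling a metric along the orbits of a flow is reminiscent of Cheeger's deformation \cite{Cheeger}. It is also known that a strict Lyapunov function of an ODE can be made the energy of some gradient structure \cite{BCF}; such a structure need not be convex or, in infinite dimensions, give a distance. We pass from an action estimate to the variational inequality by the method of \cite{OW,DS}. The argument for (iv) is adapted from \cite{MS}. Vanishing geodesic distances were found in other spaces by Michor and Mumford \cite{MM}.

Section~\ref{sec:dist} constructs the distance. Section~\ref{sec:main} proves Theorem~\ref{thm:main} and Corollary~\ref{cor}. Section~\ref{sec:neg} proves Theorems~\ref{thm:zero} and~\ref{thm:sharp}.

\section{A transport distance for R\'enyi divergence}\label{sec:dist}

In this section and the next, $1<\alpha\le2$ and $\lambda=K(2-\alpha)/\alpha$. All Lebesgue and Sobolev spaces are taken with respect to $\pi$. Put
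\[
\divg_\pi j=\divg j-\nabla V\cdot j,\qquad L=\divg_\pi\nabla,\qquad P_t=e^{tL}.
\]
Then \eqref{eq:fp} reads $h_t=P_th_0$. We use three standard facts \cite{AMTU,Bakry,BGL}.

First, $L-D^2V$ generates a symmetric contraction semigroup $Q_t$ on square integrable vector fields, and $\nabla P_t=Q_t\nabla$ on $H^1$. For $t>0$, $P_th$ and $Q_tj$ are smooth solutions of the corresponding parabolic equations.

Second, for a smooth compactly supported vector field $a$, Bochner's formula gives
\begin{equation}\label{eq:bochner}
\int(\divg_\pi a)^2\ud\pi\le\int\Gamma(a)\ud\pi,\qquad\text{where }\ \Gamma(a):=|\nabla a|^2+D^2V(a,a).
\end{equation}

Third, \eqref{eq:BE} implies Beckner's inequality for positive functions $f$:
\begin{equation}\label{eq:beckner}
\int f^\alpha\ud\pi-\Bigl(\int f\ud\pi\Bigr)^\alpha\le\frac{\alpha(\alpha-1)}{2K}\int f^{\alpha-2}|\nabla f|^2\ud\pi .
\end{equation}

Let $\nice$ be the set of ratios $h$ of probability densities such that $h$ and $1/h$ are bounded. It is invariant under $P_t$ and dense in $\PP$ for the $L^\alpha$ norm. For $h\in\nice$ and a vector field $j\in L^2$, set
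\begin{equation}\label{eq:ABF}
\begin{gathered}
A(h,j)=\alpha\int h^{\alpha-2}|j|^2\ud\pi,\\
B(h,j)=\alpha\int h^{\alpha-2}\nabla h\cdot j\ud\pi,\qquad F(h)=A(h,\nabla h),
\end{gathered}
\end{equation}
the last two when $h\in H^1$. If $h$ moves with flux $j$, that is, $\partial_sh+\divg_\pi j=0$, then $D_\alpha$ changes at rate $B/Z$. The Fokker--Planck flow has flux $-\nabla h$, so along it
\begin{equation}\label{eq:Zdot}
\ddt Z=-(\alpha-1)F,\qquad \ddt D_\alpha=-\frac FZ .
\end{equation}
In this notation, the tensor \eqref{eq:g} is $A(h,h\nabla\Psi)/Z$. We replace it by
\begin{equation}\label{eq:N}
N(h,j)=\Bigl(A-\frac{B^2}{F}\Bigr)+\frac1Z\,\frac{B^2}{F}
\end{equation}
if $h\in H^1$ is not constant, and by $N=A$ otherwise. Since $B^2\le AF$ and $Z\ge1$, we have $A/Z\le N\le A$.

For $h\in H^1$, expanding the squares gives
\begin{equation}\label{eq:polar}
N(h,j+t\nabla h)=N(h,j)+2t\,\frac{B(h,j)}{Z}+t^2\frac FZ .
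\end{equation}
This says that \eqref{eq:fp} is formally the gradient flow of $D_\alpha$ for $N$. In fact, $N$ is the only quadratic form with this property that agrees with $A$ along the level sets of $D_\alpha$. For nonconstant $h\in H^1$ we also have
\begin{equation}\label{eq:inf}
N(h,j)=\min_{\beta\in\RR}\bigl\{A(h,j+\beta\nabla h)+\beta^2\omega(h)\bigr\},\qquad\omega:=\frac{F}{Z-1}.
\end{equation}
The minimizer is characterized by
\begin{equation}\label{eq:beta}
B(h,j+\beta\nabla h)=-\beta\,\omega .
\end{equation}

\begin{definition}\label{def:T}
A curve $(h_s,j_s)_{0\le s\le1}$ is \emph{admissible} if $h_s\in\nice$ with bounds uniform in $s$, if $\int_0^1\|j_s\|_2\ud s<\infty$, and if
\[
\int\zeta\,(h_b-h_a)\ud\pi=\int_a^b\!\!\int\nabla\zeta\cdot j_s\ud\pi\ud s\qquad\text{for all }\zeta\in H^1,\ 0\le a\le b\le1 .
\]
For $h,h'\in\nice$, define
\[
\TT(h,h')=\inf\int_0^1\sqrt{N(h_s,j_s)}\ud s ,
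\]
where the infimum is over admissible curves from $h$ to $h'$.
\end{definition}

Length does not depend on the parametrization, so other parameter intervals, including $[0,\infty]$, may be used. Along an admissible curve, $N(h_s,j_s)$ is comparable to $\|j_s\|_2^2$, so the curve can be given constant speed. Symmetry and the triangle inequality are clear. For $\alpha=1$ one would have $Z=1$ and $N=A$, which is the Benamou--Brenier action for $W_2$ \cite{BB}.

\begin{lemma}\label{lem:bounds}
For $h,h'\in\nice$ and $\zeta\in C_c^\infty(\RR^d)$,
\begin{align}
\TT(h,h')&\le\frac{2}{\sqrt{(\alpha-1)K}}\,\|h-h'\|_\alpha^{\alpha/2},\label{eq:upper}\\
\Bigl|\int\zeta\,(h-h')\ud\pi\Bigr|&\le\Bigl(\|\nabla\zeta\|_\infty^2+\frac{\alpha-1}{2K}\|L\zeta\|_\infty^2\Bigr)^{1/2}\,\TT(h,h').\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
For small $\eta>0$, put $m=\min(h,h')-\eta>0$ and $f=(h-h')_++\eta$. The curve $m+P_tf$, $t\in[0,\infty]$, with flux $-\nabla P_tf$, is admissible. It joins $h$ to $m+\int f\ud\pi$. Since $\alpha\le2$, along it we have $N\le A\le F(P_tf)$.

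Let $Y(t)=Z(P_tf)-(\int f\ud\pi)^\alpha$. Then $Y'=-(\alpha-1)F(P_tf)$, and \eqref{eq:beckner} says that $F(P_tf)\ge2KY/(\alpha-1)$. The length of the curve is therefore at most
\[
\int_0^\infty\frac{-Y'}{\sqrt{2K(\alpha-1)Y}}\ud t\le\Bigl(\frac{2Z(f)}{(\alpha-1)K}\Bigr)^{1/2}.
\]
The same construction with $(h-h')_-$ joins $h'$ to the same point. Adding the two lengths and letting $\eta\to0$ gives \eqref{eq:upper}.

For \eqref{eq:lower}, let $\beta$ be the minimizer in \eqref{eq:inf} and $w=j+\beta\nabla h$. If $h$ is constant or not in $H^1$, take $\beta=0$ and $w=j$. Then
\[
\int\nabla\zeta\cdot j\ud\pi=\int\nabla\zeta\cdot w\ud\pi+\beta\int h\,L\zeta\ud\pi .
\]
Jensen's inequality gives $\int h^{2-\alpha}\ud\pi\le1$, so $\int|w|\ud\pi\le\sqrt{A(h,w)}$. Also $\omega\ge2K/(\alpha-1)$ by \eqref{eq:beckner}. By the Cauchy--Schwarz inequality, $|\int\nabla\zeta\cdot j\ud\pi|$ is at most $\sqrt{N(h,j)}$ times the constant in \eqref{eq:lower}. It remains to integrate along an admissible curve.
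\end{proof}

By \eqref{eq:upper}, $\TT$ has a unique extension to $\PP$ that is continuous in the $L^\alpha$ norm. Both bounds persist, so \emph{the extension is a finite distance on $\PP$}.

\begin{remark}
Let $\alpha=2$, and formally take $h=1+u$ with $u$ in an eigenspace of $-L$ with eigenvalue $\kappa$. The metric \eqref{eq:N} becomes
\[
\frac2\kappa\Bigl(\|\dot u\|_2^2-\frac{\langle u,\dot u\rangle^2}{1+\|u\|_2^2}\Bigr).
\]
This is a multiple of the hyperbolic metric, and $D_2=2\ln\cosh r$, where $r$ is the hyperbolic distance to the origin. The function $\ln(1+\|u\|_2^2)$ is not convex in flat space, but it is convex here.
\end{remark}

\begin{remark}
The usual transport distances have a jointly convex square. This is impossible for any distance in which \eqref{eq:fp} is an $\EVI$ gradient flow of $D_\alpha$. Indeed, the squared speed of such a flow is $\fish$ \cite[Theorem 3.5]{MS}. As \eqref{eq:fp} is linear, joint convexity would give $\fish((p+p_\infty)/2)\le\fish(p)/2$. But if $p$ is the average of $p_\infty$ and a smooth bump of width $\delta$, the ratio of these two Fisher informations tends to $1$ as $\delta\to0$.
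\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We first estimate the actions $A$ and $N$ along the flow. The four parts of the theorem then follow from a single inequality, \eqref{eq:evi}.

\subsection{Dissipation of the action}

\begin{lemma}\label{lem:diss}
Let $h\in\nice$ and $j\in L^2$, and put $h_t=P_th$, $j_t=Q_tj$. Then $A(h_t,j_t)$ is continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$. For almost every $t$,
\begin{equation}\label{eq:diss}
\ddt A(h_t,j_t)\le-2\lambda A(h_t,j_t)-(\alpha-1)\frac{B(h_t,j_t)^2}{Z(h_t)} .
\end{equation}
\end{lemma}

\begin{proof}
Continuity holds because $h_t$ and $j_t$ are continuous in $L^2$, and $h_t$ stays between two positive constants. Drop the subscript $t$, and put
\[
\gamma=2-\alpha,\qquad U=h^{-\gamma}|j|^2,\qquad M=\nabla j,\qquad R=j\otimes\nabla\ln h .
\]
Since $\partial_th=Lh$ and $\partial_tj=Lj-D^2V\,j$, the chain rule gives $\partial_tU=LU-2H$, where
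\[
H=h^{-\gamma}\Bigl(|M|^2-2\gamma\,M:R+\frac{\gamma(\gamma+1)}2|R|^2+D^2V(j,j)\Bigr).
\]
Let $\theta=2(\alpha-1)/\alpha\in(0,1]$, so that $1-\theta=\gamma/(2-\gamma)=\lambda/K$. Then
\[
\frac{\theta\gamma}2+(1-\theta)=\gamma,\qquad\frac{\theta\gamma^2}4+(1-\theta)=\frac{\gamma(\gamma+1)}2 .
\]
Hence the first three terms in the bracket add up to
\[
\theta\Bigl|M-\frac\gamma2R\Bigr|^2+(1-\theta)|M-R|^2 .
\]
In terms of the vector fields $a=h^{-\gamma/2}j$ and $v=j/h$, this is the identity
\begin{equation}\label{eq:split}
H=\theta\,\Gamma(a)+(1-\theta)\,h^\alpha\,\Gamma(v).
\end{equation}
In particular, $H\ge\theta\,\Gamma(a)+\lambda U$.

To integrate, choose $\chi_n\in C_c^\infty$ with $0\le\chi_n\uparrow1$ and $|\nabla\chi_n|\le1/n$. Then
\[
\ddt\int\chi_n^2U\ud\pi=-2\int\chi_n^2H\ud\pi-2\int\chi_n\nabla\chi_n\cdot\nabla U\ud\pi .
\]
Since $U=|a|^2$, we have $|\nabla U|\le2\sqrt{UH/\theta}$. The last term is thus bounded in absolute value by
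\[
\frac{4}{n\sqrt\theta}\Bigl(\int U\ud\pi\Bigr)^{1/2}\Bigl(\int\chi_n^2H\ud\pi\Bigr)^{1/2}.
\]
Absorbing it into the first term shows that $\int H\ud\pi$ is locally integrable in $t>0$. Letting $n\to\infty$ then shows that $A$ is locally absolutely continuous, with $A'=-2\alpha\int H\ud\pi$.

Finally, let $u=h^{\alpha/2}$. Then $\int u^2\ud\pi=Z$ and $B=2\int\nabla u\cdot a\ud\pi$. By \eqref{eq:bochner},
\[
\Bigl(\int\nabla u\cdot\chi_na\ud\pi\Bigr)^2=\Bigl(\int u\divg_\pi(\chi_na)\ud\pi\Bigr)^2\le Z\int\Gamma(\chi_na)\ud\pi .
\]
In the limit, $B^2\le4Z\int\Gamma(a)\ud\pi$. Therefore
\[
A'\le-2\lambda A-\frac{2\alpha\theta B^2}{4Z},
\]
which is \eqref{eq:diss} because $\alpha\theta=2(\alpha-1)$.
\end{proof}

\begin{lemma}\label{lem:contr}
For $h\in\nice$, $j\in L^2$ and $t\ge0$,
\[
N(P_th,Q_tj)\le e^{-2\lambda t}N(h,j).
\]
\end{lemma}

\begin{proof}
If $h\equiv1$, this follows from Lemma~\ref{lem:diss}. Otherwise $h_t=P_th$ is nonconstant and belongs to $H^1$ for all $t>0$. The fields $\nabla h_t$ and $w^\beta_t=j_t+\beta\nabla h_t$ evolve under $Q_t$, so Lemma~\ref{lem:diss} applies to them. By polarization, $A$, $B$ and $F$ are locally absolutely continuous on $(0,\infty)$, and hence so is $G(t)=N(h_t,j_t)$. For almost every $t$, inequality \eqref{eq:diss} holds for $w_t^\beta$ with all $\beta$ at once, since both sides are polynomials in $\beta$.

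For the flux $\nabla h_t$, \eqref{eq:diss} reads $F'\le-2\lambda F-(\alpha-1)F^2/Z$. Together with \eqref{eq:Zdot}, this gives
\begin{equation}\label{eq:omega}
\omega'=\frac{F'}{Z-1}+(\alpha-1)\omega^2\le-2\lambda\omega+(\alpha-1)\frac{\omega^2}{Z}.
\end{equation}
Now differentiate \eqref{eq:inf}. By minimality, $\beta$ may be frozen at its optimal value. Using \eqref{eq:diss} and \eqref{eq:omega},
\[
G'\le-2\lambda A(h_t,w_t^\beta)-(\alpha-1)\frac{B(h_t,w_t^\beta)^2}{Z}-2\lambda\beta^2\omega+(\alpha-1)\frac{\beta^2\omega^2}{Z}.
\]
The second and fourth terms cancel by \eqref{eq:beta}. Thus $G'\le-2\lambda G$.

It remains to check that $\limsup_{t\downarrow0}G(t)\le N(h,j)$. If $h\in H^1$, then $A$, $B$, $F$ and $Z$ are continuous at $t=0$. If not, then $G(t)\le A(h_t,j_t)\to A(h,j)=N(h,j)$.
\end{proof}

\subsection{The evolution variational inequality}
From now on we write $D=D_\alpha$, and $S_t$ for the solution map of \eqref{eq:fp}. Each inequality in this subsection is proved on $\nice$. It then extends to $\PP$, because $\TT$, $D$ and $S_t$ are continuous in the $L^\alpha$ norm.

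If $(h_s,j_s)$ is admissible, so is $(P_th_s,Q_tj_s)$, because $\int\nabla P_t\zeta\cdot j\ud\pi=\int\nabla\zeta\cdot Q_tj\ud\pi$. Lemma~\ref{lem:contr} therefore gives the contraction estimate in (ii).

The flow itself is an admissible curve, with squared speed $N(h_t,\nabla h_t)=F/Z=-\ddt D$. Hence
\begin{equation}\label{eq:speed}
\TT(p,S_tp)^2\le t\,\bigl(D(p)-D(S_tp)\bigr).
\end{equation}
By Lemma~\ref{lem:contr}, the product $e^{2\lambda t}F/Z$ is nonincreasing. So $t\mapsto D(S_tp)$ is convex, and
\begin{equation}\label{eq:fisher}
D(S_tp)-D(S_{t+r}p)\le e^{-2\lambda t}\bigl(D(p)-D(S_rp)\bigr),\qquad t,r\ge0 .
\end{equation}

\begin{lemma}\label{lem:evi}
Let $c(t)=\int_0^1e^{-2\lambda st}\ud s$. For $p,q\in\PP$ and $t>0$,
\begin{equation}\label{eq:evi}
\TT(S_tp,q)^2\le c(t)\,\TT(p,q)^2+2t\bigl(D(q)-D(S_tp)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $(h_s,j_s)$ be an admissible curve from $q$ to $p$ with constant speed $\ell$. For $\epsilon>0$, put
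\[
\hat h_s=P_{\epsilon+st}h_s,\qquad\hat\jmath_s=Q_{\epsilon+st}j_s-t\nabla\hat h_s .
\]
On $[\epsilon,\infty)$, the map $r\mapsto P_r$ is Lipschitz in operator norm on $L^2$, and $P_r:L^2\to H^1$ is uniformly bounded. It follows that $s\mapsto\hat h_s$ is absolutely continuous in $L^2$, and that $\partial_s\hat h_s+\divg_\pi\hat\jmath_s=0$ weakly. So $(\hat h_s,\hat\jmath_s)$ is an admissible curve from $S_\epsilon q$ to $S_{\epsilon+t}p$. Testing the equation with $\hat h_s^{\alpha-1}\in H^1$ gives
\[
\frac{\mathrm d}{\mathrm ds}D(\hat h_s)=\frac{B(\hat h_s,\hat\jmath_s)}{Z(\hat h_s)} .
\]
By \eqref{eq:polar} and Lemma~\ref{lem:contr},
\[
N(\hat h_s,\hat\jmath_s)+2t\frac{\mathrm d}{\mathrm ds}D(\hat h_s)\le N(\hat h_s,Q_{\epsilon+st}j_s)\le e^{-2\lambda st}\ell^2 .
\]
Integrate over $s$, let $\epsilon\to0$, and take the infimum over curves.
\end{proof}

We have $c(t)\le1$ and $c(t)=1-\lambda t+O(t^2)$. Applying \eqref{eq:evi} at each point of a trajectory, over a vanishing time step, gives the $\EVI_\lambda$ inequality. Trajectories are continuous by \eqref{eq:speed}. Lower semicontinuity of $D$ follows from (i), which we prove next; this will complete (ii).

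\subsection{Compactness and geodesics}

\begin{proof}[Proof of {\rm(i)}]
By \eqref{eq:lower}, convergence in $\TT$ implies weak convergence. Conversely, let $h^n\to h$ weakly with $D(h^n)\le C$. Then $h^n$ converges weakly in $L^\alpha$, and $D(h)\le C$.

Fix $t>0$. By interior parabolic estimates, $P_th^n\to P_th$ locally uniformly. By hypercontractivity (the comparison lemma of \cite{CLL}), $P_th^n$ is bounded in $L^{\alpha'}$ with $\alpha'=1+(\alpha-1)e^{2Kt}>\alpha$. Hence $P_th^n\to P_th$ in $L^\alpha$. By \eqref{eq:upper} and \eqref{eq:speed},
\[
\limsup_{n\to\infty}\TT(h^n,h)\le2\sqrt{Ct}.
\]
As $t$ is arbitrary, $\TT(h^n,h)\to0$. The sublevel sets of $D$ are weakly compact in $L^\alpha$, so they are compact for $\TT$.
\end{proof}

\begin{proof}[Proof of {\rm(iii)}]
Fix $q_0,q_1\in\PP$ at distance $\ell$, and $s\in(0,1)$. Put
\[
\Theta(z)=(1-s)\TT(z,q_0)^2+s\,\TT(z,q_1)^2,\qquad\bar D=(1-s)D(q_0)+sD(q_1).
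\]
By the triangle inequality, $\Theta(z)\ge s(1-s)\ell^2$. Equality holds exactly when $z$ is at distance $s\ell$ from $q_0$ and $(1-s)\ell$ from $q_1$. Averaging \eqref{eq:evi} over $q=q_0$ and $q=q_1$ gives
\begin{equation}\label{eq:avg}
\Theta(S_tz)+2tD(S_tz)\le c(t)\Theta(z)+2t\bar D .
\end{equation}
If $z=\gamma_s$ lies on a geodesic from $q_0$ to $q_1$, this implies
\[
D(S_tz)\le\bar D-\frac{1-c(t)}{2t}\,s(1-s)\ell^2 .
\]
Letting $t\to0$ proves convexity.

For existence, take $s=1/2$. Since $\nice$ is dense, and $\TT$ is an infimum of lengths on $\nice$, there are points $z_n$ with $\Theta(z_n)\le\ell^2/4+n^{-2}$. By \eqref{eq:avg}, the points $z_n'=S_{1/n}z_n$ satisfy
\[
D(z_n')\le\bar D+\frac1{2n},\qquad\Theta(z_n')\to\frac{\ell^2}4 .
\]
By (i), a subsequence converges to a midpoint $z$ of $q_0$ and $q_1$ with $D(z)\le\bar D$. Repeated bisection stays in one compact sublevel set, and so produces a geodesic.
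\end{proof}

\subsection{The minimizing movement scheme}

\begin{proof}[Proof of {\rm(iv)}]
Minimizers exist by (i). Write
\[
D^k=D(p^k),\quad\delta_k=\TT(p^k,p^{k+1}),\quad\sigma_k^2=\fish(p^k),\quad e_k=\TT(S_\tau p^k,p^{k+1}).
\]
Compare the minimizer $p^{k+1}$ with nearby points on a geodesic from $p^{k+1}$ to $p^k$. By convexity of $D$,
\begin{equation}\label{eq:jko1}
\delta_k^2\le\tau\,(D^k-D^{k+1}).
\end{equation}
Next compare it with $S_tp^{k+1}$. With $\Delta_t=D^{k+1}-D(S_tp^{k+1})$, inequality \eqref{eq:speed} gives $2\tau\Delta_t\le2\delta_k\sqrt{t\Delta_t}+t\Delta_t$. Letting $t\to0$,
\begin{equation}\label{eq:jko2}
\tau\sigma_{k+1}\le\delta_k .
\end{equation}

Summing \eqref{eq:evi} over a fine partition of $[0,\tau]$ yields
\[
e_k^2\le\delta_k^2+2\int_0^\tau\bigl(D^{k+1}-D(S_tp^k)\bigr)\ud t .
\]
For $k=0$, this and \eqref{eq:jko1} give $e_0^2\le2\tau D^0$. For $k\ge1$, convexity in time gives $D(S_tp^k)\ge D^k-t\sigma_k^2$. Hence, by \eqref{eq:jko1} and \eqref{eq:jko2},
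\[
e_k^2\le\tau^2\sigma_k^2-\delta_k^2\le\tau^2(\sigma_k^2-\sigma_{k+1}^2).
\]
Summation by parts now gives
\[
\sum_{k=1}^{n-1}ke_k^2\le\tau^2\sum_{k=1}^{n-1}\sigma_k^2\le\sum_{k\ge0}\delta_k^2\le\tau D^0 .
\]
Since $S_t$ is a contraction, $\TT(p^n,p_{n\tau})\le\sum_{k<n}e_k$. By the Cauchy--Schwarz inequality,
\[
\TT(p^n,p_{n\tau})^2\le\Bigl(2+\sum_{k=1}^{n-1}\frac1k\Bigr)\Bigl(\frac{e_0^2}2+\sum_{k=1}^{n-1}ke_k^2\Bigr)\le2(3+\ln n)\,\tau D^0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For the first inequality we may assume $\fish(p)<\infty$. By \eqref{eq:speed} and convexity in time,
\[
\TT(S_tp,q)\ge\TT(p,q)-t\sqrt{\fish(p)}.
\]
Insert this in \eqref{eq:evi} and let $t\to0$. The second inequality is the first one for the pair $(p_\infty,p)$. The third is \eqref{eq:evi} with $q=p_\infty$, and the fourth follows from \eqref{eq:fisher}.
\end{proof}

\begin{remark}
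For $\alpha=2$, the key estimate needs only symmetry, and so it has a quantum counterpart. Consider a primitive finite-dimensional Lindblad equation with faithful equilibrium $\sigma$. Assume that its Heisenberg generator $L$ is symmetric for $\langle X,Y\rangle=\operatorname{tr}(\sigma^{1/2}X\sigma^{1/2}Y)$. If $h=\sigma^{-1/2}\rho\,\sigma^{-1/2}$ and $Z=\|h\|^2$, then $\ln Z$ is the sandwiched R\'enyi divergence of order $2$. For a tangent vector $\xi$, set
\[
A=2\langle\xi,(-L)^{-1}\xi\rangle,\qquad B=2\langle h,\xi\rangle,\qquad F=2\langle h,-Lh\rangle .
\]
Along the flow, $A'=-4\|\xi\|^2\le-B^2/Z$, which is \eqref{eq:diss} with $\lambda=0$. Lemmas~\ref{lem:contr} and~\ref{lem:evi} then apply with $\nabla h$ replaced by $-Lh$. Thus the Lindblad equation is an $\EVI_0$ gradient flow of this divergence. Compare the gradient structure in \cite{CLL2}.
\end{remark}

\section{Proofs of Theorems \ref{thm:zero} and \ref{thm:sharp}}\label{sec:neg}

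In \eqref{eq:g}, $\Psi$ is the finite energy solution: $\nabla\Psi$ lies in the $L^2(p)$-closure of the gradients of test functions. All elements of this closure may be used to test the equation. Moreover,
\begin{equation}\label{eq:proj}
\int|\nabla\Psi|^2\ud p\le\int|v|^2\ud p\qquad\text{whenever }\nu=-\divg(pv).
\end{equation}
Fix a smooth probability density $\varphi$ supported in the unit ball $B_1$, and let $\varphi_r=r^{-d}\varphi(\cdot/r)$. Note that $\partial_r\varphi_r=-\divg(\varphi_r\,x/r)$, and that $|x/r|\le1$ on the support of $\varphi_r$. Fix also $\vartheta\in C_c^\infty(B_2)$ with $\vartheta=1$ on $B_1$.

\subsection{Theorem \ref{thm:zero}, Case (I): $\alpha>1$}
Let $\gamma_s=(1-s)p+sq$. For $\epsilon\le1/2$ and $r\le1$, the density $(1-\epsilon)\gamma_s+\epsilon\varphi_r$ satisfies
\[
\sup h\le C(1+\epsilon r^{-d}),\qquad Z\ge\max\bigl(1,\,C^{-1}\epsilon^\alpha r^{-d(\alpha-1)}\bigr).
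\]
Here and below, $C$ is independent of $s$, $\epsilon$ and the radii. Consequently,
\begin{equation}\label{eq:weight}
\frac{h^\alpha}{Z}\le\frac C\epsilon\,h\quad\text{everywhere},\qquad\frac{h^\alpha}Z\le\frac CZ\,h\quad\text{outside }B_r .
\end{equation}
Fix $0<\delta<\delta_0<1$. We travel from $p$ to $q$ in four steps.

\emph{Step 1: insert a bump.} Move linearly from $p$ to $(1-\epsilon)p+\epsilon\varphi_{\delta_0}$. The ratio $h$ stays between positive constants that depend on $\delta_0$ but not on $\epsilon$. By the Poincar\'e inequality for $\pi$, the length is at most $C(\delta_0)\,\epsilon$.

\emph{Step 2: shrink it.} Decrease the radius of the bump from $\delta_0$ to $\delta$ at unit speed. By \eqref{eq:proj}, the energy $\int|\nabla\Psi|^2h\ud\pi$ is at most $\epsilon$. By \eqref{eq:weight}, the length is at most $C\delta_0$.

\emph{Step 3: move the rest.} Follow the curve $\tilde p_s=(1-\epsilon)\gamma_s+\epsilon\varphi_\delta$. Let $\psi_s$ and $\Psi_s$ be the potentials of the curves $\gamma_s$ and $\tilde p_s$. Then
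\[
\int\nabla\Psi_s\cdot\nabla\zeta\ud\tilde p_s=(1-\epsilon)\int\nabla\psi_s\cdot\nabla\zeta\ud\gamma_s,\qquad\zeta\in H^1 .
\]
Take $\zeta=\Psi_s-\chi$, where $\chi\in H^1$ is constant on $B_\delta$. This gives
\[
\int|\nabla\zeta|^2\ud\tilde p_s=(1-\epsilon)\int\nabla(\psi_s-\chi)\cdot\nabla\zeta\ud\gamma_s .
\]
By the Cauchy--Schwarz inequality,
\[
\int_{B_\delta}|\nabla\Psi_s|^2\ud\tilde p_s\le\eta_\delta(s):=\inf_\chi\int|\nabla(\psi_s-\chi)|^2\ud\gamma_s .
\]
The functions $\eta_\delta$ are uniformly bounded, and they tend to $0$ pointwise as $\delta\to0$. To see the latter, approximate $\psi_s$ by a test function $f$, and take $\chi=f-(f-f(0))\,\vartheta(\cdot/\delta)$.

The total energy $\int|\nabla\Psi_s|^2\ud\tilde p_s$ is bounded by \eqref{eq:proj}. By \eqref{eq:weight}, the squared speed is therefore at most $C\eta_\delta(s)/\epsilon+C/Z$. Since $Z\to\infty$ uniformly in $s$ as $\delta\to0$, the length of this step tends to $0$.

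\emph{Step 4: remove the bump.} Reverse Steps 2 and 1, with $q$ in place of $p$.

Letting $\delta\to0$, then $\epsilon\to0$, and then $\delta_0\to0$ proves that $W_\alpha(p,q)=0$. \qed

\subsection{Theorem \ref{thm:zero}, Case (II): $\alpha<1$}
Choose $c\in(0,1)$ and smooth probability densities $p',q'$ such that
\[
p=cp_\infty+(1-c)p',\qquad q=cp_\infty+(1-c)q'.
\]
We only use curves $cp_\infty+(1-c)p'_s$. On them $h\ge c$, so $Z\ge c^\alpha$ and $h^\alpha/Z\le h/c$. By \eqref{eq:proj}, if $p_s'$ moves with velocity $v_s$, the length is at most
\begin{equation}\label{eq:bb}
c^{-1/2}\int\|v_s\|_{L^2(p'_s)}\ud s .
\end{equation}

Given $\eta>0$, choose uniform measures on points $x_1,\dots,x_n$ and $y_1,\dots,y_n$ that are within $W_2$-distance $\eta$ of $p'$ and $q'$, respectively. Move $p'$ to $p'*\varphi_\delta$ through the densities $p'*\varphi_r$. Then follow the displacement interpolation, convolved with $\varphi_\delta$, to $n^{-1}\sum_i\varphi_\delta(\cdot-x_i)$. By \eqref{eq:bb}, this costs at most $c^{-1/2}(\delta+\eta)$. Do the same for $q'$.

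It remains to carry each bump, of mass $m=(1-c)/n$, from $x_i$ to $y_i$. We move one bump at a time, keeping the sum $b$ of all the other terms fixed. Shrink the bump to radius $r$, translate it, and restore its radius. The first and last operations cost at most $2c^{-1/2}\delta$ together.

During the translation, the density is $\tilde p_s=b+m\varphi_r(\cdot-z_s)$, where $z_s=x_i+se$ and $e=y_i-x_i$. Let $\Psi$ be its potential, and put
\[
\chi(x)=e\cdot(x-z_s)\,\vartheta\bigl((x-z_s)/r\bigr),\qquad\zeta=\Psi-\chi .
\]
Since $\nabla\chi=e$ on the bump, testing the equation with $\zeta$ gives
\[
\int|\nabla\zeta|^2\ud\tilde p_s=-\int\nabla\chi\cdot\nabla\zeta\;b\ud x .
\]
Hence $\int|\nabla\zeta|^2\ud\tilde p_s\le\int|\nabla\chi|^2b\ud x=O(r^d)$. On the support of $\chi$ we have $h=O(r^{-d})$. So the squared speed is at most
\[
\frac2c\int|\nabla\zeta|^2\ud\tilde p_s+\frac2{c^\alpha}\int|\nabla\chi|^2h^\alpha\ud\pi=O\bigl(r^{d(1-\alpha)}\bigr),
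\]
uniformly in $s$. This tends to $0$ with $r$. Altogether,
\[
W_\alpha(p,q)\le2c^{-1/2}(\eta+\delta+n\delta).
\]
Let $\delta\to0$ and then $\eta\to0$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
Along any $\EVI_\Lambda$ gradient flow of $E$, the function $-e^{2\Lambda t}\frac{\mathrm d^+}{\mathrm dt}E(S_tx)$ is nonincreasing on $(0,\infty)$ \cite[Theorem 3.5]{MS}. This condition does not involve the distance, and we test it on Gaussians.

Let $\sqrt k\,x_1$ have initial law $\mathcal N(m,\sigma^2)$, with the other coordinates independent and at equilibrium. At time $t$, its mean is $me^{-kt}$ and its variance is $1+(\sigma^2-1)e^{-2kt}$. Put $b=(\alpha-1)(1-\sigma^2)$, and choose $\sigma$ so that $b\ge0$. The formula for the R\'enyi divergence between Gaussians gives
\[
D_\alpha(p_t)=\frac{\alpha m^2}{2(e^{2kt}+b)}+\rho(t),
\]
where $\rho$ is smooth and does not depend on $m$. Divide by $m^2$ and let $m\to\infty$. We find that
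\[
t\mapsto\frac{e^{2(\Lambda+k)t}}{(e^{2kt}+b)^2}
\]
is nonincreasing. Its logarithmic derivative at $t=0$ yields
\[
\Lambda\le k\,\frac{1-b}{1+b}.
\]
If $\alpha\ge1$, let $\sigma\to0$, so that $b\to\alpha-1$. If $\alpha<1$, let $\sigma\to\infty$, so that $b\to\infty$. These limits give the two bounds. \qed

\end{document}
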